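# Sharing One Privacy Budget among Itemsets of All Sizes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A client who holds a transaction of $m$ items can limit privacy breaches by sending one message through an at most $\gamma$-amplifying randomization operator. The server uses this message to estimate the supports of items, pairs, triples, and so on. We ask how the accuracies for different itemset sizes compete, and how small the worst of them can be made.

We consider unbiased estimators and let the number of possible items tend to infinity. Let $V_k$ be the variance per client, averaged over the $k$-itemsets. Every operator obeys $\sum_k\binom mk/V_k\le(\gamma-1)^2/(4\gamma)$, and suitably tuned select-a-size operators meet this bound with equality.

We then solve the minimax problem at its two ends. If all sizes are wanted, the optimal value of $\max_kV_k$ is exactly $(2^m-1)\cdot4\gamma/(\gamma-1)^2$, for every $m$ and every $\gamma>1$. If only the sizes up to a fixed $s$ are wanted, $m\to\infty$, and $\gamma$ exceeds a threshold depending on $s$, then part of the budget is necessarily wasted, and we find the exact constant. This second result rests on a sharp level-$s$ inequality for rare events of a Poisson process.

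## 1. INTRODUCTION

Evfimievski, Gehrke and Srikant [7] showed that privacy breaches can be limited without knowing the distribution of the data. It suffices that no output of the randomization operator be more than $\gamma$ times as likely under one input as under another. This *amplification* condition is now known as local differential privacy with $\epsilon=\ln\gamma$.

They applied it to the select-a-size operators of [8], and tuned two parameters to minimize the largest of the lowest discoverable supports for 1-, 2- and 3-itemsets. This tuning presumes a tradeoff between itemset sizes. What is that tradeoff when all operators are allowed? The itemsets of a transaction overlap heavily, so a message that is informative about one size might help with the others at no cost.

**Single Items** For $m=1$ the optimal operator is known exactly [21, 15]. Over a large domain its variance per item is $4\gamma/(\gamma-1)^2$, which is also the variance of optimized local hashing [19]. An exactly optimal unbiased operator is known for unit vectors as well [2].

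**Transactions and Itemsets** PrivSet [17] and the Wheel mechanism [18] estimate item supports from transactions, and [18] gives the optimal order of the error. Protocols for marginals and itemsets appear in [4, 20], and [6] characterizes the sample complexity of general linear queries approximately. These results do not give the optimal constant for itemsets, or the joint tradeoff between sizes.

**Level Inequalities** Accuracy for $s$-itemsets turns out to depend on how much weight a bounded function can put on level $s$ of an orthogonal expansion. For $s=1$ this amounts to maximizing the sum of squared degrees of a hypergraph. That problem was solved for graphs in [1], and by Lebedev [14] for every fixed rank and large order. For higher levels of sparse product spaces we know of inequalities with non-sharp constants [12] and of structure theorems [5]. We need the exact extremal value.

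**Paper Outline** Section 2 gives the notation and the results. Section 3 proves the budget inequality, and Section 4 describes operators that exhaust the budget. Sections 5 and 6 solve the minimax problem for all sizes and for bounded sizes. Section 7 lists what remains open. The level inequality is proved in the appendix.

## 2. OVERVIEW

### 2.1 Basic Notions

**The Model** There are $n$ items, and a *transaction* $t$ is a set of $m$ of them. An operator $R$ has finitely many outputs $y$ and transition probabilities $p[t\to y]$. Fix $\gamma>1$. All our operators are *at most $\gamma$-amplifying*:
$$p[t_1\to y]\le\gamma\,p[t_2\to y]\quad\text{for all }t_1,t_2,y.$$

**Support Recovery** An *estimator* for an itemset $A$ is a function $u_A$ with $\mathbf E\,u_A(R(t))=\mathbf 1[A\subseteq t]$ for every $t$. Its average over the clients is an unbiased estimate of the support of $A$.

**Definition 1.** *For $1\le k\le m$, let*
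$$V_k(R)=\inf_{(u_A)}\ \max_t\ \binom nk^{-1}\sum_{|A|=k}\operatorname{Var}u_A(R(t)),$$
*with $V_k(R)=\infty$ if estimators do not exist. A profile $(V_1,\dots,V_m)$ is* attainable *if there are operators $R_n$ on $n$ items with $\limsup_nV_k(R_n)\le V_k$ for all $k$. Let $V^*(m,s)$ be the infimum of $\max_{k\le s}V_k$ over attainable profiles.*

With $N$ clients and variance $V_k$, four standard deviations amount to $4\sqrt{V_k/N}$. So $V^*(m,3)$ is the counterpart, for a typical itemset, of the objective used in [7].

We write $c=1/(\gamma-1)$, $M_s=\sum_{k=1}^s\binom mk$, and
$$\kappa_0=\frac{4\gamma}{(\gamma-1)^2},\qquad \kappa_1=\min_{\lambda>0}\frac{(\gamma(e^\lambda-1)+1)^2}{\lambda(\gamma-1)^2}.$$
The numerator in $\kappa_1$ is at least $4\gamma(e^\lambda-1)>4\gamma\lambda$. In the other direction, take $e^\lambda=1+1/\gamma$ and use $\ln(1+x)\ge2x/(2+x)$. This gives
$$\kappa_0<\kappa_1\le\Big(1+\frac1{2\gamma}\Big)\kappa_0.\tag{1}$$

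### 2.2 Contributions

**The Budget** Call $x_k=\kappa_0\binom mk/V_k$ the *share* of size $k$. The shares of an attainable profile sum to at most 1 (Statement 1). Equality holds for each threshold operator of [7], for a suitable insertion probability, so these operators are Pareto optimal. We also obtain
$$\kappa_0M_s\le V^*(m,s)\le\kappa_1M_s.$$
Our main results show that each bound is the truth in its own regime.

**All Sizes** For every $m$ and every $\gamma>1$, we have $V^*(m,m)=\kappa_0(2^m-1)$ (Statement 4). Thus the whole budget can be divided evenly among the nonempty subsets of a transaction.

**Bounded Sizes** For every $s$ and every $\gamma\ge\gamma_0(s)$, we have $V^*(m,s)/M_s\to\kappa_1$ as $m\to\infty$ (Statement 5). Here it is asymptotically optimal to treat the itemsets as unrelated objects. The threshold $\gamma_0(s)$ given by our proof is very large.

## 3. THE BUDGET

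Let $t$ be a uniformly random transaction and let $Y=R(t)$. For a possible output $y$, the posterior density of $t$ is
$$w_y(t)=p[t\to y]\,/\,\mathbf P[Y=y].$$
Any function $w>0$ with mean 1 and $\max w\le\gamma\min w$ can be written as
$$w=\frac{c+f}{c+P},\qquad 0\le f\le1,\quad P=\mathbf Ef,\tag{2}$$
by taking $f=c\,(w/\min w-1)$. Since $c+P=c(1-P)+(1+c)P$, the arithmetic-geometric mean inequality gives
$$\operatorname{Var}w\le\frac{P(1-P)}{(c+P)^2}\le\frac1{4c(1+c)}=\frac1{\kappa_0}.\tag{3}$$
The second inequality is an equality at $P=1/(\gamma+1)$.

The next statement divides this variance among the itemset sizes. The argument is in the spirit of the Fisher information bounds of [3].

**Statement 1.** *Every attainable profile satisfies $\sum_{k=1}^m\binom mk/V_k\le1/\kappa_0$.*

*Proof.* We use standard facts about the Johnson scheme [9]. For $n\ge2m$, the functions of $t$ split into orthogonal spaces $E_0,\dots,E_m$. Here $E_0$ consists of the constants, and $\dim E_k=d_k=\binom nk-\binom n{k-1}$. Let $\Pi_k$ project onto $E_k$, and put $\chi_A=\Pi_k\mathbf 1[A\subseteq\cdot\,]$ for $|A|=k$. Then every $g$ satisfies
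$$\sum_{|A|=k}\langle g,\chi_A\rangle^2=\nu_k\|\Pi_kg\|^2,\qquad\nu_k=\binom{n-2k}{m-k}\Big/\binom nm.$$
Taking traces gives $\sum_A\|\chi_A\|^2=\nu_kd_k$, which tends to $\binom mk$.

By unbiasedness,
$$\|\chi_A\|^2=\mathbf E[u_A(Y)\chi_A(t)]=\mathbf E\big[u_A(Y)\langle w_Y,\chi_A\rangle\big].$$
Also $\sum_A\mathbf E\,u_A(Y)^2$ exceeds the expected sum of the variances given $t$ by $\binom mk$. Summing over $A$ and applying Cauchy–Schwarz, we get
$$\nu_kd_k^2\le\Big(\tbinom nkV_k(R)+\tbinom mk\Big)\,\mathbf E\|\Pi_kw_Y\|^2.$$
Hence $\liminf_n\mathbf E\|\Pi_kw_Y\|^2\ge\binom mk/V_k$. Sum over $k\ge1$ and use (3). □

## 4. SPENDING THE BUDGET

**Definition 2.** *Give each nonempty itemset $J$ with $|J|\le m$ an independent random label $z_J$. The labels take finitely many values, and their law depends only on $|J|$. A* test *computes a bit $f(t)$ from $(z_J)_{J\subseteq t}$, by a rule that depends neither on $n$ nor on the names of the items. It is* balanced *if its mean $P=\mathbf Ef(t)$ equals $1/(\gamma+1)$. Its* operator *outputs a labelling $z$ with probability*
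$$p[t\to z]=\mathbf P[z]\cdot\frac{c+f(t)}{c+P}.$$

This operator is at most $\gamma$-amplifying, since $(c+1)/c=\gamma$. We do not try to minimize the length of its output.

The covariance of $f(t)$ and $f(t')$ over the labels depends only on $r=|t\cap t'|$, and it vanishes at $r=0$. We write it as
$$K(r)=\sum_{k=1}^ma_k\binom rk,\qquad 0\le r\le m.$$
By the *coefficients* of a function of $r$ we always mean those in the basis $\binom rk$. For example, $b^r$ has coefficients $(b-1)^k$.

**Statement 2.** *The operator of a test attains the profile $V_k=(c+P)^2/a_k$. If the test is balanced, the shares sum to 1. The set of share vectors of attainable profiles is convex.*

*Proof.* For $A\subseteq t$ define the Hoeffding component
$$f_A=\sum_{J\subseteq A}(-1)^{|A\setminus J|}\,\mathbf E[f(t)\mid z_I,\ I\subseteq J].$$
It does not depend on the choice of $t\supseteq A$. Its conditional mean given the labels inside $B$ is zero unless $A\subseteq B$, so the components are orthogonal. Since $f(t)=\sum_{A\subseteq t}f_A$, we have $a_{|A|}=\mathbf Ef_A^2$.

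Therefore, if $a_k>0$, the function $u_A=(c+P)f_A/a_k$ is an estimator for the $k$-itemset $A$. When $A\cap t=\emptyset$, the operator does not change the law of $f_A$, and the variance is $(c+P)^2/a_k$. The other itemsets form a vanishing fraction and have bounded variance.

For a balanced test, $\sum_k\binom mka_k=K(m)=P(1-P)=(c+P)^2/\kappa_0$. So the shares sum to 1.

For convexity, run operator $j$ with probability $\pi_j$ and disclose $j$. Put $1/V_k=\sum_j\pi_j/V_k^{(j)}$, and multiply the estimator of operator $j$ by $V_k/V_k^{(j)}$ (use zero if $V_k^{(j)}=\infty$). The result is unbiased, and its second moment, averaged over $A$, is at most $V_k+o(1)$. □

**Select-a-Size** Let the items have labels that equal 1 with probability $\rho$ and 0 otherwise. Let $f(t)=1$ when more than $j_*$ items of $t$ have label 1. The operator of this test is exactly the select-a-size operator given by equation (6) of [7]. For each $0\le j_*<m$, some $\rho$ makes it balanced.

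**Union Tests** Let $\lambda_1,\dots,\lambda_m\ge0$. Select each itemset $J$ with probability $1-e^{-\lambda_{|J|}}$, and let $f(t)=1$ when $t$ contains a selected itemset. With $\Lambda(r)=\sum_k\lambda_k\binom rk$, we have
$$1-P=e^{-\Lambda(m)},\qquad K(r)=(1-P)^2\big(e^{\Lambda(r)}-1\big).\tag{4}$$
When only one $\lambda_k$ is nonzero, this is the idea of [17, 18] applied to the $k$-subsets of $t$.

**Statement 3.** *The profile of a balanced test, in particular of balanced select-a-size, is Pareto optimal among attainable profiles. Moreover, $\kappa_0M_s\le V^*(m,s)\le\kappa_1M_s$.*

*Proof.* Pareto optimality and the lower bound follow from Statements 1 and 2.

For the upper bound, take $\Lambda(r)=\lambda\binom rk/\binom mk$ in (4). Then $a_k=K(k)\ge\lambda e^{-2\lambda}/\binom mk$. Since
$$\frac{(c+1-e^{-\lambda})^2}{\lambda e^{-2\lambda}}=\frac{(\gamma(e^\lambda-1)+1)^2}{\lambda(\gamma-1)^2},\tag{5}$$
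the best $\lambda$ gives $V_k\le\kappa_1\binom mk$. Mix these operators for $k\le s$ with probabilities $\binom mk/M_s$. □

*Example 1.* Let $m=3$ and $\gamma=3$. Give the items fair random signs, and let $f(t)=1$ when the three signs agree. Then $f=(1+z_1z_2+z_1z_3+z_2z_3)/4$. This test is balanced, and it gives the entire budget to pairs. So the overlap between itemsets can be exploited.

## 5. ALL SIZES AT ONCE

**Statement 4.** *For every $m\ge1$ and $\gamma>1$, the profile $V_1=\dots=V_m=\kappa_0(2^m-1)$ is attainable. Hence*
$$V^*(m,m)=\frac{4\gamma\,(2^m-1)}{(\gamma-1)^2}.$$

The idea is to hash a random part of the transaction, as in bit sampling [10]. If each item is marked with probability $1-2^{-1/2}$, two transactions have the same marked part with probability $2^{r-m}$. This function has equal coefficients, which is the shape we need. The difficulty is that the marked part may be empty, and the resulting error has to be cancelled exactly.

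*Proof.* Put $P=1/(\gamma+1)$ and $\pi=2^{-m/2}$. Say that a balanced test has *tilt* $\eta$ if, for some $\alpha$,
$$K(r)=\alpha(2^r-1)+\eta(2^{r/2}-1).$$
It suffices to find a test with tilt $\le0$ and a test with tilt $\ge0$; one test of tilt zero serves as both. Indeed, a mixture with mean tilt zero has shares proportional to $\binom mk$. These shares sum to 1, so $x_k=\binom mk/(2^m-1)$.

**Marking tests.** Let $Z$ be the set of marked items. Give the nonempty itemsets independent bits $\varphi(J)$ of mean $Q$. Let $g$ be an independent test with mean $\bar g$ and covariance $\beta(2^{r/2}-1)$. Define
$$f(t)=\begin{cases}\varphi(t\cap Z)&\text{if }t\cap Z\ne\emptyset,\\ g(t)&\text{otherwise.}\end{cases}$$
This test is balanced if $(1-\pi)Q+\pi\bar g=P$. With $e=\mathbf 1[t\cap Z=\emptyset]$, we then have
$$f-P=(1-e)(\varphi(t\cap Z)-Q)+e\,(g-\bar g)+(\bar g-Q)(e-\pi).$$
Different summands are uncorrelated, also across transactions. Two marked parts are equal with probability $\pi^22^r$, and both are empty with probability $\pi^22^{r/2}$. Hence
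$$K(r)/\pi^2=\big(Q(1-Q)+\beta\big)(2^r-2^{r/2})+(\bar g-Q)^2(2^{r/2}-1).$$
So the tilt has the sign of
$$(\bar g-Q)^2-Q(1-Q)-\beta.\tag{6}$$

**Nonpositive tilt for $m\ge4$.** Here $\pi\le1/4$. If $P\le(1-\pi)/2$, take $g\equiv0$. Then $Q=P/(1-\pi)\le1/2$, and (6) equals $Q(2Q-1)\le0$.

Otherwise $3/8<P<1/2$. Give the items independent signs of mean $2^{-1/4}$, and let $g(t)=1$ when the product of the signs in $t$ is $-1$. Then $\beta=\pi/4$ and $\bar g=(1-\sqrt\pi)/2\in[1/4,P)$. Therefore
$$0<Q-\bar g=\frac{P-\bar g}{1-\pi}\le\frac13,\qquad\frac38<Q=P+\pi(Q-\bar g)\le\frac7{12}.$$
So (6) is at most $1/9-15/64<0$.

**Positive tilt when $\pi\le P$.** Take $g\equiv1$. Then $Q=(P-\pi)/(1-\pi)\in[0,1/2)$, and (6) equals $(1-Q)(1-2Q)>0$.

**The remaining cases.** These are $m\le3$, and $m\ge4$ with $\gamma>2^{m/2}-1$. We use union tests. Suppose that $h(0)=0$, that $h(m)=1/\gamma$, and that $\ln(1+h)$ has nonnegative coefficients. By (4), there is then a balanced test with $K=(1-P)^2h$.

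*Case $m\le3$.* Take $h=b(2^r-1)$ with $1/b=\gamma(2^m-1)$, which gives tilt zero. The first three coefficients of $\ln(1+h)$ have the signs of
$$b,\qquad(1+3b)-(1+b)^2=b-b^2,$$
$$(1+7b)(1+b)^3-(1+3b)^3=b-3b^2-5b^3+7b^4.$$
The first $m$ of these are positive, since $b<1/(2^m-1)$.

*Case $4\le m\le11$.* Take the same $h$. Direct evaluation for these eight values of $m$ gives $(2^{m/2}-1)(2^m-1)\ge1+3^m/2$. Hence $b'=b/(1-b)\le2\cdot3^{-m}$. Since $\ln(1+h)=\ln(1-b)+\ln(1+b'2^r)$, its $k$-th coefficient, for $k\ge1$, is
$$\sum_{j\ge1}(-1)^{j+1}\,b'^{\,j}(2^j-1)^k/j.$$
In absolute value, the ratio of the second term to the first is $b'3^k/2\le1$. Each later ratio is at most $b'(7/3)^m<1$. So the sum is nonnegative.

*Case $m\ge12$.* Take
$$h=b(2^{r/2}-1)+a(2^r-1),\qquad a=3^{-m/2}b,$$
with $b>0$ chosen so that $h(m)=1/\gamma$. This gives positive tilt. We claim that
$$1/b=\gamma\big(2^{m/2}-1+3^{-m/2}(2^m-1)\big)\ge2\big(3^{m/2}+(2\sqrt2-1)^m\big).\tag{7}$$
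For $m=12$, the left side exceeds 4322 and the right side is below 4251. In general the left side exceeds $(2^{m/2}-1)^2$. At $m=13$ this is above 8011, while the right side is below 7631. After division by $2^m$, the former increases with $m$ and the latter decreases. This proves (7).

For $x,y\ge1$, the coefficients of $(x^r-1)(y^r-1)$ are at most those of $(xy)^r-1$. So every coefficient of $h^2$ is at most
$$b^2+2ab(2\sqrt2-1)^m+a^23^m=2ab\big(3^{m/2}+(2\sqrt2-1)^m\big)\le a.$$
The coefficients of $h$ with $k\ge1$ are at least $a$. Hence $h-h^2$ has nonnegative coefficients.

Products preserve nonnegativity of coefficients, because $\binom ri\binom rj$ is a nonnegative combination of the $\binom rk$. Since $0\le h<1$, we may write
$$\ln(1+h)=\sum_{j\text{ odd}}h^{j-1}\Big(\frac hj-\frac{h^2}{j+1}\Big),$$
and every term has nonnegative coefficients. □

Since $V^*(m,s)\le V^*(m,m)$, it also follows that $V^*(m,s)\sim\kappa_0M_s$ whenever $(s-m/2)/\sqrt m\to\infty$.

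## 6. ITEMSETS OF BOUNDED SIZE

Now fix $s$ and let $m$ grow. Almost the whole budget should go to size $s$, but a union test spills some of it onto larger sizes. Example 1 avoids this waste for a short transaction. We show that, for long transactions and large $\gamma$, the waste cannot be reduced.

**Statement 5.** *For every $s\ge1$ there is $\gamma_0(s)$ such that, for all $\gamma\ge\gamma_0(s)$,*
$$\lim_{m\to\infty}V^*(m,s)\Big/\binom ms=\kappa_1.$$
*The limit is the same if only $V_s$ is minimized.*

**Poisson Space** Let $\omega$ be a Poisson process on $[0,1)$ whose intensity $\nu$ is a finite multiple of Lebesgue measure. We write $\int dA$ for integration over finite sets of points, with measure $\nu^k/k!$ on the $k$-point sets. For a function $f$ of $\omega$, define
$$D_Af(\omega)=\sum_{J\subseteq A}(-1)^{|A\setminus J|}f(\omega\cup J),\qquad\hat f(A)=\mathbf E\,D_Af.$$
The Fock space representation [13, Chapter 18] says that $f\mapsto\hat f$ is an isometry between the square-integrable functions on the two spaces:
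$$\mathbf E\,fg=\int\hat f(A)\,\hat g(A)\,dA.\tag{8}$$
The *weight* of $f$ on level $k$ is $W_k(f)=\int_{|A|=k}\hat f(A)^2\,dA$.

**Statement 6.** *For every $s\ge1$ there is $P_0(s)>0$, independent of $\nu$, with the following property. If $0\le f\le1$ and $P=\mathbf Ef\le P_0(s)$, then*
$$W_s(f)\le(1-P)^2\ln\frac1{1-P}.$$

The proof is in Appendix A. With $1-P=e^{-\lambda}$, the right side is $\lambda e^{-2\lambda}$, the weight reached by the union tests in Statement 3. For $s=1$ it is the limit of Lebedev's extremal value [14], so the new content is the case $s\ge2$.

*Proof of Statement 5.* The upper bound is Statement 3, since $M_s\sim\binom ms$.

By (1), we can choose $\gamma_0$ so that $\kappa_1\le P_0(s)$ for all $\gamma\ge\gamma_0$. Then every function $w$ of $\omega$ of the form (2) satisfies
$$W_s(w)=\frac{W_s(f)}{(c+P)^2}\le\frac1{\kappa_1}.\tag{9}$$
For $P\le P_0$ this follows from Statement 6 and (5). For $P>P_0$ the fraction is at most $1/P$.

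Let $\nu$ have total mass $m'=m-m^{2/3}$. Cut $[0,1)$ into $n$ equal cells, one for each item. If $\omega$ occupies at most $m$ cells, complete them to a transaction $t$ with uniformly random items. Otherwise draw $t$ afresh. By symmetry, $t$ is uniform. Given $R(t)=y$, the posterior density of $\omega$ is $\tilde w_y=\mathbf E[w_y(t)\mid\omega]$, which has the form (2).

Let $N_i$ count the points in cell $i$, and put $p=m'/n$. The functions
$$\chi_A=\prod_{i\in A}\frac{N_i-p}{\sqrt p},\qquad|A|=s,$$
are orthonormal and lie on level $s$. Indeed, $\hat\chi_A$ equals $p^{-s/2}$ on the sets $B$ consisting of one point from each cell of $A$, and it vanishes elsewhere.

Let $g(\omega)=\mathbf P[A\subseteq t\mid\omega]$. For such a set $B$ we have $\mathbf Eg(\omega\cup B)\ge\theta_m$, where $\theta_m=\mathbf P[|\omega|\le m-s]$. For $J\subsetneq B$, symmetry gives $\mathbf Eg(\omega\cup J)\le m/(n-s)$. So unbiasedness and (8) give, as $n\to\infty$,
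$$\mathbf E\big[u_A(Y)\langle\tilde w_Y,\chi_A\rangle\big]=\mathbf E\,g\chi_A\ge p^{s/2}(\theta_m-o(1)).$$
Sum over $A$, and apply Cauchy–Schwarz, Bessel's inequality and (9). This yields
$$V_s(R)+o(1)\ge\kappa_1\binom nsp^s(\theta_m-o(1))^2.$$
Thus every attainable profile has $V_s\ge\kappa_1\theta_m^2\,m'^{\,s}/s!$. As $m\to\infty$, we have $\theta_m\to1$ and $m'^{\,s}/s!\sim\binom ms$. □

## 7. CONCLUSION

For unbiased support recovery over a large set of items, amplification imposes one budget on all itemset sizes, and balanced select-a-size operators exhaust it. The budget can always be divided evenly among all subsets of a transaction. For long transactions and large $\gamma$, it cannot be concentrated on one fixed size, and we found the exact loss.

Our results leave several questions open.

- Does Statement 5 hold for every $\gamma>1$? We do not know whether Statement 6 holds with $P_0=1/2$, or with any $P_0$ independent of $s$.
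- What is $V^*(m,s)$ when $s$ grows but stays below $m/2$? Statement 3 determines it only within a factor of $1+1/(2\gamma)$.
- How short can the messages in Statement 4 be made?

## APPENDIX

## A. PROOF OF STATEMENT 6

We round the level-$s$ part of $f$ to a hypergraph $H$, and compare $f$ with the event that $\omega$ contains an edge of $H$. For that event the bound comes from an inequality of Janson's type. We then show that any deviation from the event loses more than it gains.

Throughout, $C$ denotes constants that depend only on $s$. The integer $L$ is large in terms of these constants, and $P_0=2^{-2L}$. Put $\mu=1-P$ and $W_<=\sum_{0<k<s}W_k(f)$. Let $\Pi$ be the projection onto levels $1,\dots,s$.

We use the identity
$$\int\sum_{J\subseteq A}\phi(J,A\setminus J)\,dA=\iint\phi(J,K)\,dJ\,dK$$
and Mecke's formula [13, Chapter 4],
$$\mathbf E\sum_{J\subseteq\omega}\phi(J,\omega\setminus J)=\int\mathbf E\,\phi(J,\omega)\,dJ.$$

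### A.1 Rounding to a Hypergraph

We have $f^2\le f$ and $\mathbf Ef(\omega\cup J)=\sum_{I\subseteq J}\hat f(I)$. So (8), applied to $D_Jf$, gives for $|J|\le s$
$$\int\hat f(J\cup K)^2dK=\mathbf E(D_Jf)^2\le C\sum_{I\subseteq J}|\hat f(I)|.\tag{10}$$

Given $\tau$, call $J$ *heavy* if $0<|J|<s$ and $|\hat f(J)|>\tau$. The powers of two below a positive number $x$ sum to at most $2x$. Hence one of the $L$ values $\tau=2^{-L-1},\dots,2^{-2L}$ satisfies
$$\tau\int_{J\text{ heavy}}|\hat f(J)|\,dJ\le2W_</L.$$
Fix this $\tau$, and note that $P\le\tau\le1/L$.

Call a set *clean* if it has no heavy subset, and *dirty* otherwise. A dirty set contains a minimal heavy set $J$, and for such $J$ the right side of (10) is at most $C|\hat f(J)|$. Therefore
$$\int_{|A|=s,\ A\text{ dirty}}\hat f(A)^2dA\le\frac{CW_<}{L\tau}.\tag{11}$$

Let $H$ consist of the clean $s$-sets $B$ with $\hat f(B)>1/2$. We call them *edges*. Let $X$ count the edges inside $\omega$, and put
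$$\xi=\mathbf 1[X=0],\qquad\mu_0=\mathbf E\,\xi,\qquad d(J)=\hat X(J)=\int\mathbf 1_H(J\cup K)\,dK,$$
$$\lambda=d(\emptyset),\qquad\ell(B)=\sum_{\emptyset\ne I\subsetneq B}d(I),\qquad\Delta=\int_{0<|J|<s}d(J)^2dJ=\int_H\ell(B)\,dB.$$
A dirty $J$ has $d(J)=0$. Together with (8) and (10), this gives
$$1-\mu_0\le\lambda\le4P,\qquad d(J)\le C\tau\quad\text{for }|J|<s.\tag{12}$$
In particular $\ell(B)\le C\tau$, and $\|\Pi X\|^2=\lambda+\Delta\le CP$.

### A.2 Three Lemmas

The first lemma follows Janson's argument [11].

**Lemma 1.** $\lambda\le\ln(1/\mu_0)+\Delta/(2\mu_0)$.

*Proof.* Let $\Phi(z)=\mathbf Ez^X$ for $0\le z\le1$. Adding an edge $B$ to $\omega$ creates, besides $B$, an expected $\ell(B)$ new edges. Mecke's formula and the inequality $z^{i+j}\ge z^i-(1-z)j$ give
$$\Phi'(z)=\int_H\mathbf E\,z^{X(\omega\cup B)-1}dB\ge\lambda\Phi(z)-(1-z)\Delta.$$
Divide by $\Phi(z)\ge\mu_0$ and integrate over $[0,1]$. □

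**Lemma 2.** $\|\Pi(\xi+\mu_0X)\|^2\le C\tau\Delta$.

*Proof.* Let $Y_I$ count the sets $K\subseteq\omega$ with $I\cup K\in H$, and put $y_I=\min(Y_I,1)$. Then $\mathbf EY_I=d(I)$, and
$$\xi(\omega\cup J)=\xi(\omega)\prod_{\emptyset\ne I\subseteq J}(1-y_I).$$
Hence, for $1\le|U|\le s$,
$$\hat\xi(U)=\sum_{\mathcal F}(-1)^{|\mathcal F|}\,\mathbf E\Big[\xi\prod_{I\in\mathcal F}y_I\Big],$$
where $\mathcal F$ ranges over the families of nonempty sets with union $U$.

*The family $\{U\}$.* If $|U|=s$, then $\mathbf E[\xi y_U]=\mu_0d(U)$. If $|U|<s$, Mecke's formula gives
$$\mathbf E[\xi y_U]\le\mathbf E[\xi Y_U]\le\mu_0d(U).$$
On the other hand, an edge $B=U\cup K$ is the only edge in $\omega\cup B$ with probability at least $\mu_0-\ell(B)$. So Mecke's formula also gives
$$\mathbf E[\xi y_U]\ge\mathbf E\big[\xi\,\mathbf 1[Y_U=1]\big]\ge(\mu_0-C\tau)\,d(U).$$
Thus this term cancels $\mu_0\hat X(U)$, up to an error whose squared integral is at most $C\tau^2\Delta$.

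*The other families.* Each has a member $I_1\subsetneq U$. The square of its term is at most $d(I_1)\,\mathbf E\prod_{I\in\mathcal F}Y_I$. Sum over $\mathcal F$, integrate over $U$, and apply Mecke's formula. The result counts, with weight $d(I_1)$, sets $U\subseteq\omega$ together with edges $B_I\subseteq\omega$ such that $B_I\cap U=I$.

These edges are distinct and cover $U$. So each tuple of edges arises from at most $C$ pairs $(U,\mathcal F)$. The total is therefore at most $C\sum_{j=2}^{2^s}S_j$, where
$$S_j=\mathbf E\sum_{\substack{B_1,\dots,B_j\subseteq\omega\\ \text{distinct edges}}}\ell(B_1).$$

We have $S_1=\Delta$. To pass from $j$ to $j+1$, apply Mecke's formula to $\Gamma=B_1\cup\dots\cup B_j$. By (12), the expected number of edges in $\omega\cup\Gamma$ that are not inside $\Gamma$ is
$$\sum_{I\subseteq\Gamma,\ |I|<s}d(I)\le C\tau.$$
At most $C$ edges lie inside $\Gamma$, and for $j=1$ the only one is $B_1$. Hence $S_2\le C\tau\Delta$ and $S_{j+1}\le CS_j$. □

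The third lemma is a form of global hypercontractivity [12]. It matters here that its leading term carries no factor depending on $s$.

**Lemma 3.** *Suppose that $\hat F=r$ is supported on level $s$, that $|r|\le1/2$, and that $\int r(I\cup K)^2dK\le C\tau$ whenever $|I|<s$. Then $\mathbf EF^4\le\frac13\,\mathbf EF^2$ for large $L$.*

*Proof.* Put $v=\mathbf EF^2$. The product formula for multiple Poisson integrals with bounded kernels [16] reads
$$\widehat{F^2}(U)=\sum_{U=I\sqcup J\sqcup J'}\int r(I\cup J\cup K)\,r(I\cup J'\cup K)\,dK.$$
The term with $|I|=s$ is $r(U)^2$, whose norm is at most $\sqrt v/2$. By Cauchy–Schwarz, the sum of the other terms has squared norm at most
$$C\int_{|I|<s}\Big(\int r(I\cup K)^2dK\Big)^2dI\le C\tau v.$$
So (8) gives $\mathbf EF^4\le(1/2+C\sqrt\tau)^2v\le v/3$. □

### A.3 Bounding the Deviation

Define
$$g=f-(1-\xi),\qquad\delta_+=\mathbf E[f\xi],\qquad\delta_-=\mathbf E[(1-f)(1-\xi)].$$
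Then $|g|\le1$ and $\delta:=\mathbf E|g|=\delta_++\delta_-\le5P$. Also $\mu_0-\mu=\delta_+-\delta_-$.

Let $G=\Pi(f-\mu X)$ and $\varepsilon=\|G-\Pi g\|$. We have
$$G-\Pi g=-\Pi(\xi+\mu_0X)+(\mu_0-\mu)\Pi X,$$
so Lemma 2 gives
$$\varepsilon^2\le C(\tau\Delta+P^2\delta).\tag{13}$$
We measure the loss by
$$\sigma=\big(\delta-\|\Pi g\|^2\big)+\Delta+W_<.$$
All three summands are nonnegative.

**Lemma 4.** $\tau\delta\le C\sigma/L$.

*Proof.* Let $r$ equal $\hat G=\hat f-\mu\mathbf 1_H$ on clean $s$-sets, and zero elsewhere. Let $F$ be the function with $\hat F=r$, and put $v=\mathbf EF^2$.

For a clean $s$-set $A$,
$$\hat f(A)=\mathbf Ef(\omega\cup A)-\sum_{I\subsetneq A}\hat f(I)\in[-C\tau,\,1+C\tau].$$
So $|r|\le1/2$ by the definition of $H$. The last hypothesis of Lemma 3 follows from (10) and (12) for clean $I$, and is trivial for dirty $I$.

Hölder's inequality, Lemma 3 and the arithmetic-geometric mean inequality now give
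$$v=\langle F,G\rangle\le(v/3)^{1/4}\delta^{3/4}+\varepsilon\sqrt v\le\Big(\frac v4+0.521\,\delta\Big)+\Big(\frac v{20}+5\varepsilon^2\Big).$$
Hence $v\le0.75\,\delta+8\varepsilon^2$.

The weight of $G$ below level $s$ is at most $2W_<+2\Delta$. Its weight on dirty $s$-sets is bounded by (11). Since $L\tau\le1$, we obtain $\|G\|^2\le v+C\sigma/(L\tau)$. Using (13),
$$\delta\le\sigma+\|\Pi g\|^2\le\sigma+1.2\|G\|^2+6\varepsilon^2\le(0.9+CP^2)\,\delta+\frac{C\sigma}{L\tau}.$$
For large $L$ the lemma follows. □

### A.4 Completing the Proof

We have
$$\operatorname{Cov}(f,X)=\mu\lambda-\mathbf E[(1-f)X]\le\mu\lambda-\delta_-.$$
Expanding $\|G\|^2$ therefore gives
$$W_s(f)+W_<=\|\Pi f\|^2\le\|G\|^2+\mu^2\lambda-2\mu\delta_--\mu^2\Delta.$$
By Lemma 1 and the inequality $\ln x\le x-1$,
$$\lambda\le\ln\frac1\mu-\frac{\delta_+-\delta_-}{\mu_0}+\frac\Delta{2\mu_0}.$$
Both $\mu$ and $\mu_0$ lie in $[1-4P,1]$. So, for large $L$,
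$$W_s(f)-\mu^2\ln\frac1\mu\le\|G\|^2-\delta-\frac\Delta3-W_<+CP\delta.$$

Finally, (13), Lemma 4 and $P\le\tau\le1/L$ give
$$\|G\|^2-\|\Pi g\|^2+CP\delta\le2\varepsilon\sqrt\delta+\varepsilon^2+CP\delta\le C\big(\sqrt{\tau\delta\Delta}+\tau\Delta+\tau\delta\big)\le\frac{C\sigma}{\sqrt L}.$$
Combining the last two displays,
$$W_s(f)-\mu^2\ln\frac1\mu\le-\frac\sigma3+\frac{C\sigma}{\sqrt L}\le0$$
once $L$ is large in terms of $s$. This proves Statement 6. □
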